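# THE ORDER OF THE MINIMAX RISK IN POISSON DEMIXING UNDER ARBITRARY INDEPENDENT INTERVAL CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax Wasserstein risk for the mixing distribution of a Poisson mixture is determined up to constant factors when each count is only located among an observed, independent random set of cut points. The mixing distribution is subject to one convex tail constraint or, if the loss is exponentially weighted, to none. One explicit formula covers all sample sizes and all laws of the cut points, with constants that depend on neither. It applies to grouped, current status and right censored data. It is attained by a minimum distance estimator that does not use the censoring law. Without a tail constraint the rate is $(\log n)^{-1/2}$ for exact counts and $1/\log\log n$ for counts grouped in pairs, whereas for triples the risk does not tend to zero. The proof rests on a two-sided Jackson theorem for weighted approximation on the half-line by polynomials with any prescribed set of exponents.

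2020 *Mathematics Subject Classification.* Primary: 62G05. Secondary: 62N01, 41A25.

*Key words and phrases.* Poisson mixture; Interval censoring; Minimax risk; Müntz–Jackson theorem.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent counts with common probability mass function

$$p_G(k)=\int_{[0,\infty)}e^{-\lambda}\frac{\lambda^k}{k!}\,dG(\lambda),\qquad k=0,1,\dots. \tag{1.1}$$

The problem of recovering $G$ goes back to Robbins [14]. Klaassen and Mnatsakanov [8] asked what censoring of the counts costs. For Lipschitz mixing densities on a bounded interval they obtain a mean integrated squared error of order at most $(\log\log n/\log n)^2$, both without censoring and under mild right censoring. They also note that a bounded censoring variable destroys identifiability. We shall determine the cost of every censoring scheme of the following kind.

Let $\mathcal Y$ be a random subset of $\mathbb N=\{1,2,\dots\}$, independent of $X$. One observes $n$ independent copies of

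$$\big(\mathcal Y,\ (\mathbf 1_{[X\ge a]})_{a\in\mathcal Y}\big). \tag{1.2}$$

We write $q(a)=P(a\in\mathcal Y)$. Exact counts correspond to $\mathcal Y=\mathbb N$, grouped counts to a fixed set, current status data to a random singleton, and right censoring to a random initial segment.

**Assumption 1.1.** The function $V:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite at some positive point, with $V(0)=0$. Furthermore $L>1$ and $0\le\theta\le1$, with $\theta>0$ if $V\equiv0$.

This assumption is in force throughout. The parameter space, the loss and the minimax risk are

$$\mathcal G=\Big\{G:\int e^{V}dG\le L\Big\},\qquad d(\hat G,G)=\int_0^\infty|\hat G(\lambda)-G(\lambda)|e^{-\theta\lambda}d\lambda,\qquad R_n=\inf_{\hat G_n}\sup_{G\in\mathcal G}E\,d(\hat G_n,G).$$

For $\theta=0$ the loss is the Wasserstein distance. The choice $V\equiv0$ gives all mixing distributions. Taking $V=0$ on $[0,D]$ and $V=\infty$ elsewhere gives those supported by $[0,D]$.

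Put $Q(t)=t+V(t)$ and $b(x)=\max\{t:Q(t)\le x\}$. For a finite set $A\subset\mathbb N$, $r\ge0$ and $y\ge1$ define

$$\rho_A(r)=\exp\Big(-2\sum_{a\in A,\ a>r}\frac1a\Big),\qquad 
\ell_A(y)=\max\Big\{\ell:\int_y^\infty Q\Big(\ell\,\frac{\rho_A(r)}{\rho_A(y)}\Big)\frac{dr}{r^2}\le1\Big\}, \tag{1.3}$$

$$\varepsilon(A)=\sup_{y\ge1}\frac{\ell_A(y)\wedge1}{y}. \tag{1.4}$$

Roughly speaking, the cut points in $A$ reveal oscillations of $G$ of frequency $y$ in $\log\lambda$ only above the scale $\lambda=\ell_A(y)$. Sampling error enters through the inequality

$$n\,q(a)\,\ell_A(a)^{2a}\ge\big(e\,a\,b(a)\big)^a. \tag{1.5}$$

We call $A$ *admissible* if (1.5) holds for all $a\in A$. Start with $A=\emptyset$, run through $a=\lfloor\log n\rfloor,\dots,1$, and add $a$ to $A$ whenever (1.5) holds. Call the resulting set $A_n$. Our main result, Theorem 5.1, is

$$c\,\varepsilon(A_n)\le R_n\le C\,\varepsilon(A_n) \tag{1.6}$$

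for all $n$ and all laws of $\mathcal Y$, where $c$ and $C$ are positive and depend only on $V$, $L$ and $\theta$. The estimator that attains this bound uses the class $\mathcal G$, but not the law of $\mathcal Y$.

As an illustration, let only $\lfloor X/m\rfloor$ be recorded. With $k_n=\log n/\log\log n$, the order of $R_n$ is as follows.

| Class | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| all $G$ (with $\theta>0$) | $(\log n)^{-1/2}$ | $(\log\log n)^{-1}$ | $1$ | $1$ | $1$ |
| $V(\lambda)=\lambda^2$ | $k_n^{-3/4}$ | $k_n^{-1/2}$ | $k_n^{-1/6}$ | $(\log\log n)^{-1/2}$ | $1$ |
| support in $[0,D]$ | $k_n^{-1}$ | $k_n^{-1}$ | $k_n^{-2/3}$ | $k_n^{-1/2}$ | $k_n^{-2/5}$ |

For exact counts, rates for smooth mixing densities are given in [16], [5] and [15]. The Wasserstein rate $k_n^{-1}$ for bounded support is due to Miao et al. [11]. The factor $(\log n)^{-1/2}$ is familiar from the estimation of sorted multinomial probabilities [4]. We know of no earlier minimax rates for $G$ when the cut points have gaps.

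Gaps lead to a moment problem with missing moments, for which the uniqueness theory is classical. Fuchs [2] characterized the separated sets of exponents for which the functions $t^ae^{-t}$ are complete. Malliavin [10] treated general weights; see [6] for later work. Sharp rates of approximation are known for arbitrary exponents on a bounded interval (Newman [12]) and for ordinary polynomials with exponential weights (see [1], [9]). Our Theorem 2.1, which appears to be new, gives the sharp rate with gaps and a weight at the same time. Its proof borrows the product estimate of Fuchs, Ingham's method [7] of producing fast decay, and the contour device of Newman [13].

## 2. Inversion of Moments with Gaps

Since the $a$th point of a standard Poisson process has a gamma distribution, we have

$$S_G(a):=P(X\ge a)=\frac1{(a-1)!}\int_0^\infty t^{a-1}e^{-t}\big(1-G(t)\big)\,dt. \tag{2.1}$$

Thus each cut point supplies one moment. For a complex measure $\mu$ on $(0,\infty)$ write

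$$F_\mu(t)=\mu((t,\infty)),\qquad M_\mu(z)=\int t^z\,d\mu(t),\qquad \|\mu\|_Q=\int e^{Q}d|\mu|.$$

Here and below $z$ lies in the closed right half-plane and $x=\operatorname{Re}z$. For $x>0$,

$$M_\mu(z)=z\int_0^\infty t^{z-1}F_\mu(t)\,dt. \tag{2.2}$$

The letter $A$ always denotes a finite subset of $\mathbb N$. We say that $\mu$ *annihilates* $A$ if $M_\mu(a)=0$ for all $a\in A$.

Convexity gives

$$Q(ut)\le uQ(t),\qquad 0<u\le1. \tag{2.3}$$

Hence for $x>0$ the function $b(x)$ is positive and nondecreasing, and $b(x)/x$ is nonincreasing and at most 1. Also $b(Q(t))=t$ whenever $Q(t)<\infty$. Another consequence of (2.3) is the first of the following inequalities, which implies the second:

$$Q(t)\ge xt/b(x)\quad(t>b(x)),\qquad t^xe^{-Q(t)}\le b(x)^x\quad(t>0). \tag{2.4}$$

The maximum in (1.3) exists by monotone convergence. The number $\ell_A(y)$ is nondecreasing in $y$ and depends on $A$ only through $A\cap(y,\infty)$. Directly from (1.3), for $A'\subset A$,

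$$\rho_A(y)b(y)\le\ell_A(y)\le b(y),\qquad \ell_A(y)\le\ell_{A'}(y)\le\ell_A(y)\exp\Big(2\sum_{a\in A\setminus A'}\frac1a\Big). \tag{2.5}$$

In particular (1.5) fails for $a>\log n$. Consequently, *with $A=A_n$, inequality (1.5) holds if and only if $a\in A_n$.*

The next two lemmas show that $\ell_A$ describes the growth of the transforms of annihilating measures from both sides. They hold with an absolute constant $C_0\ge1$ and are proved in Appendices B and C.

**Lemma 2.1.** *If $\mu$ annihilates $A$ and $\|\mu\|_Q\le1$, then $|M_\mu(z)|\le(C_0\ell_A(y))^x$ for $y\ge1$ and $|z|\le y$.*

**Lemma 2.2.** *Let $y\ge1$ and $0<\tau\le\ell_A(y)$. There is a complex measure $\nu$ annihilating $A$ such that $\|\nu\|_Q\le C_0e^{Q(\tau)}$ and*

$$|M_\nu(z)|\ge(\tau/C_0)^xe^{-3|z-iy|}\qquad\text{whenever }|z|\ge y\text{ and }\operatorname{dist}(z,A)\ge\tfrac12.$$

Together they allow the moments to be small instead of zero.

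**Lemma 2.3.** *Suppose that $\int e^{Q/2}d|\mu|<\infty$, and put*

$$W=\int e^{Q/2}d|\mu|+2\sum_{a\in A}\frac{|M_\mu(a)|}{(4\ell_A(a))^a}. \tag{2.6}$$

*Then $|M_\mu(z)|\le W(C_1\ell_A(y))^x$ for $y\ge1$ and $|z|\le y$, with an absolute constant $C_1\ge1$.*

*Proof.* For $a\in A$ apply Lemma 2.2 to $A\setminus\{a\}$ with $y=z=a$ and $\tau=\ell_A(a)$. Note that $Q(\tau)\le a$ by (2.5). After normalization we get a measure $\nu_a$ that annihilates $A\setminus\{a\}$ and satisfies

$$M_{\nu_a}(a)=1,\qquad\|\nu_a\|_Q\le(C/\ell_A(a))^a,$$

with an absolute $C\ge1$. Let $\tilde\mu$ be the image of $\mu$ under $t\mapsto t/(4C)$. Then $M_{\tilde\mu}(z)=(4C)^{-z}M_\mu(z)$ and $\|\tilde\mu\|_Q\le\int e^{Q/2}d|\mu|$. In the decomposition

$$\tilde\mu=\mu_0+\sum_{a\in A}M_{\tilde\mu}(a)\nu_a$$

the measure $\mu_0$ annihilates $A$, and the norms of all terms on the right add up to at most $W$. Apply Lemma 2.1 to each term and use $\ell_{A\setminus\{a\}}\le e^2\ell_A$. This gives the claim with $C_1=4e^2CC_0$. □

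We now invert the transform.

**Lemma 2.4.** *Let $\mu$ and $W$ be as in Lemma 2.3, let $0\le\gamma<\gamma'$, and put $U=\int e^{\gamma't}d|\mu|(t)$. With $C$ depending only on $\gamma$ and $\gamma'$,*

$$\int_0^\infty e^{\gamma t}|F_\mu(t)|\,dt\le C(W+U)\,\varepsilon(A).$$

*Proof.* Put $h=eC_1\varepsilon(A)$. Since $|F_\mu(t)|\le Ue^{-\gamma't}$, we may assume $h<1$. For the same reason the ranges $t\le h$ and $t\ge t_1:=1+(\gamma'-\gamma)^{-1}\log(1/h)$ contribute at most $ChU$.

Fix an integer $k\ge2$. Let $\Gamma$ be the right half of the unit circle, oriented counterclockwise, and set

$$\Psi(v)=\frac1{2\pi i}\int_\Gamma(1+w^2)^{k-1}e^{vw}\frac{dw}w,\qquad v\in\mathbb R.$$

The same expression over the whole circle equals 1. On the circle $|1+w^2|=2|\operatorname{Re}w|$, and

$$\int_{-\pi/2}^{\pi/2}(\cos\phi)^{k-1}e^{-u\cos\phi}d\phi\le C_k(1+u)^{-k},\qquad u\ge0. \tag{2.7}$$

Estimating the integral over the right half for $v\le0$ and over the left half for $v>0$, we find

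$$|\Psi(v)-\mathbf 1_{[v>0]}|\le C_k(1+|v|)^{-k}.$$

For $t\ge h$ choose $y=(t\wedge1)/h\ge1$. Then $\varepsilon(A)y<1$, so (1.4) gives $C_1\ell_A(y)\le C_1\varepsilon(A)y\le t/e$. By Lemma 2.3 and (2.7),

$$\Big|\int\Psi\Big(y\log\frac st\Big)d\mu(s)\Big|=\frac1{2\pi}\Big|\int_\Gamma(1+w^2)^{k-1}M_\mu(yw)\,t^{-yw}\frac{dw}w\Big|\le C_kWy^{-k}.$$

Therefore

$$|F_\mu(t)|\le C_kWy^{-k}+C_k\int\big(1+y|\log(s/t)|\big)^{-k}d|\mu|(s).$$

If $|s-t|\le(t\wedge1)/2$, then $y|\log(s/t)|\ge|s-t|/(2h(1+s))$. Otherwise $|\log(s/t)|\ge1/(4(t\vee1))$. Hence for $t\ge h$

$$|F_\mu(t)|\le C_k(W+U)\Big(h\,\frac{t\vee1}{t\wedge1}\Big)^k+C_k\int_{|s-t|\le1/2}\Big(1+\frac{|s-t|}{h(1+s)}\Big)^{-k}d|\mu|(s). \tag{2.8}$$

Multiply by $e^{\gamma t}$ and integrate over $[h,t_1]$. By Tonelli's theorem the second term gives at most $Ch\int(1+s)e^{\gamma s}d|\mu|(s)\le ChU$. The first gives at most $C(W+U)(h+h^kt_1^{k+1}e^{\gamma t_1})$. This is at most $Ch(W+U)$ if we take $k\ge2+\gamma/(\gamma'-\gamma)$. □

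**Theorem 2.1.** *Let $Q(t)=t+V(t)$ with $V$ as in Assumption 1.1, and let $A\subset\mathbb N$ be finite. Put*

$$\mathcal E(A)=\sup_f\ \inf_{(c_a)}\ \sup_{t>0}\Big|f(t)-\sum_{a\in A}c_at^a\Big|e^{-Q(t)},$$

*where $f$ ranges over the real 1-Lipschitz functions with $f(0)=0$. Then $\mathcal E(A)$ is the supremum of $\int_0^\infty|F_\mu|\,dt$ over all real $\mu$ that annihilate $A$ and have $\|\mu\|_Q\le1$. With absolute positive constants,*

$$c\,b(1)\,\varepsilon(A)\le\mathcal E(A)\le C\,\varepsilon(A).$$

*Proof.* The functions $fe^{-Q}$ and $t^ae^{-Q}$ are continuous and vanish at infinity on the locally compact space $\{t>0:Q(t)<\infty\}$. By the Hahn–Banach and Riesz theorems, the infimum equals the supremum of $\int f\,d\mu=\int f'F_\mu\,dt$ over the measures described. Taking the supremum over $f$ proves the first assertion. The upper bound is then Lemma 2.4 with $\gamma=0$ and $\gamma'=1$.

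For the lower bound choose $y$ with $(\ell_A(y)\wedge1)/y\ge\varepsilon(A)/2$. Put $\tau=b(1)(\ell_A(y)\wedge1)$, so that $Q(\tau)\le1$. The measure $\nu$ of Lemma 2.2 has $\|\nu\|_Q\le eC_0$, and by (2.2)

$$\int_0^\infty|F_\nu|\,dt\ge\frac{|M_\nu(1+iy)|}{|1+iy|}\ge\frac{\tau}{2e^3C_0y}.$$

Now take the real or the imaginary part of $\nu/(eC_0)$. □

## 3. Interval Censored Data

From here on, $c$ and $C$ denote positive constants that depend only on $V$, $L$ and $\theta$, unless stated otherwise. Given the observations (1.2), put

$$N_a=\#\{i:a\in\mathcal Y_i\},\qquad T_a=\#\{i:a\in\mathcal Y_i,\ X_i\ge a\},\qquad u_a(G)=S_G(a).$$

Then $N_a$ is binomial, and given $N_a$ the count $T_a$ is binomial with parameters $N_a$ and $u_a(G)$. With $0/0=0$, define

$$\mathcal D_n(G)=\sum_{a=1}^\infty2^{-a}\sqrt{N_a+1}\,\Big|\sqrt{T_a/N_a}-\sqrt{u_a(G)}\Big|. \tag{3.1}$$

Our estimator is any measurable $\hat G_n\in\mathcal G$ with $\mathcal D_n(\hat G_n)\le\inf_{\mathcal G}\mathcal D_n+1$. Such a choice exists. Indeed, (3.1) is a continuous function of $(u_a(G))_a\in[0,1]^{\mathbb N}$, so the infimum may be taken over a fixed countable subfamily.

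**Theorem 3.1.** *Under Assumption 1.1, for every $n$, every law of $\mathcal Y$ and every admissible set $A$,*

$$\sup_{G\in\mathcal G}E\,d(\hat G_n,G)\le C\,\varepsilon(A).$$

*Proof.* Let $G$ be the true distribution. The inequality $(\sqrt v-\sqrt u)^2\le(v-u)^2/u$ and the binomial variance give

$$E\,(N_a+1)\Big(\sqrt{T_a/N_a}-\sqrt{u_a(G)}\Big)^2\le2,$$

the cases $N_a=0$ and $u_a(G)=0$ being trivial. By Minkowski's inequality $E\,\mathcal D_n(G)^2\le2$. By the triangle inequality,

$$\Big|\sqrt{u_a(\hat G_n)}-\sqrt{u_a(G)}\Big|\le\frac{2^a(2\mathcal D_n(G)+1)}{\sqrt{N_a+1}}.$$

A binomial variable satisfies $E(N_a+1)^{-1}\le1/EN_a$. Hence the Cauchy–Schwarz inequality yields

$$E\Big|\sqrt{u_a(\hat G_n)}-\sqrt{u_a(G)}\Big|\le\frac{2^{a+2}}{\sqrt{EN_a}}. \tag{3.2}$$

The rest of the proof uses only $\hat G_n\in\mathcal G$ and the following consequence of (3.2):

$$E\Big|\sqrt{S_{\hat G_n}(a)}-\sqrt{S_G(a)}\Big|\le\frac{2^{a+3}}{\sqrt{nq(a)}}. \tag{3.3}$$

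Every $G\in\mathcal G$ satisfies $1-G\le Le^{-V}$. Splitting (2.1) at $b(a)$ and using (2.4), we get

$$S_G(a)\le L\Big(\frac{b(a)^a}{a!}+\frac{b(a)^a}{a^a}\Big)\le2L\Big(\frac{e\,b(a)}a\Big)^a. \tag{3.4}$$

Define $\mu$ on $(0,\infty)$ by $d\mu=e^{-t}\big((G-\hat G_n)\,dt+d\hat G_n-dG\big)$. By (2.1) and (2.2),

$$F_\mu(t)=e^{-t}\big(G(t)-\hat G_n(t)\big),\qquad M_\mu(a)=a!\,\big(S_{\hat G_n}(a)-S_G(a)\big).$$

Since $Q(t)/2\le V(t)+t/2$, we have $\int e^{Q/2}d|\mu|\le4L$. For $a\in A$, the relations (3.3), (3.4), $a!\le a^a$ and (1.5) give

$$E|M_\mu(a)|\le C\,2^a\,\frac{(e\,a\,b(a))^{a/2}}{\sqrt{nq(a)}}\le C\,(2\ell_A(a))^a.$$

Thus the quantity (2.6) satisfies

$$EW\le C. \tag{3.5}$$

Finally we apply Lemma 2.4 with $\gamma=1-\theta$, for which its left-hand side is $d(\hat G_n,G)$. If $\theta>0$, take $\gamma'=1-\theta/2$. If $\theta=0$, then $V\not\equiv0$, so $V(t)\ge2ct-C$ by convexity, and we take $\gamma'=1+c$. In both cases $U\le C$, and (3.5) completes the proof. □

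## 4. Right Censoring with an Unknown Censoring Law

In the model of [8] one observes $Z_i=X_i\wedge Y_i$ and $\Delta_i=\mathbf 1_{[X_i\le Y_i]}$. The $Y_i$ are i.i.d. with values in $[0,\infty]$ and independent of the counts. This corresponds to

$$\mathcal Y=\{a:a-1\le Y\},\qquad q(a)=P(Y\ge a-1).$$

However, $\mathcal Y_i$ is not observed when $\Delta_i=1$. We therefore use (3.1) with the ingredients of the product-limit estimator,

$$N_a=\#\{i:Z_i\ge a-1\},\qquad T_a=N_a-\#\{i:Z_i=a-1,\ \Delta_i=1\},\qquad u_a(G)=\frac{S_G(a)}{S_G(a-1)},$$

where $S_G(0)=1$. The binomial structure is unchanged, so (3.2) holds, now with $EN_a=nq(a)S_G(a-1)$. As $S_G(a)=u_1(G)\cdots u_a(G)$, telescoping gives

$$\Big|\sqrt{S_{\hat G_n}(a)}-\sqrt{S_G(a)}\Big|\le\sum_{j=1}^a\sqrt{S_G(j-1)}\,\Big|\sqrt{u_j(\hat G_n)}-\sqrt{u_j(G)}\Big|.$$

Since $q$ is nonincreasing, (3.3) follows. We have proved the following result.

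**Theorem 4.1.** *Under Assumption 1.1, for every $n$ and every law of $Y$, this estimator satisfies the bound of Theorem 3.1.*

The method also gives an upper bound for the loss used in [8].

**Theorem 4.2.** *Let $\mathcal G'$ consist of the distributions on $[0,D]$ with a density bounded by $C'\ge1/D$. Compute $A_n$ for the class of all distributions on $[0,D]$. Let $\hat G_n$ be the estimator of Section 3 or of this section, with $\mathcal G'$ in place of $\mathcal G$. With $C$ depending only on $C'$ and $D$,*

$$\sup_{G\in\mathcal G'}E\int(\hat G_n-G)^2dG\le C\,\varepsilon(A_n)^2.$$

*Proof.* Inequality (3.5) holds as before, with $A=A_n$ and $L=2$. We may assume $h=eC_1\varepsilon(A_n)<1$. Now $\mu$ is supported by $[0,D]$ and has a bounded density, and $|F_\mu(t)|\le Ct$. For $h\le t\le D$, inequality (2.8) with $k=3$ gives $|F_\mu(t)|\le Ch+C(1+W)h^3t^{-3}$. Combining the two bounds,

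$$F_\mu(t)^2\le Ch^2+C(1+W)h^3t^{-2}\mathbf 1_{[t\ge h]},\qquad t\le D.$$

Hence $\int_0^DF_\mu^2\,dt\le C(1+W)h^2$, and the claim follows from (3.5). □

The condition $\sum_kp_G(k)/P(Y\ge k)<\infty$ of Gill [3] is assumed in [8]. For $G\in\mathcal G'$ we have $p_G(k)\ge\frac12e^{-D}(2C')^{-k}/k!$, so this condition implies $q(a)\ge a^{-2a}$ for large $a$. By (1.6) and (6.2) below, Theorem 4.2 then gives the rate $(\log\log n/\log n)^2$ of [8]. No Lipschitz condition, continuity of the censoring law or sample splitting is needed.

## 5. Lower Bound to the Wasserstein Risk

We shall construct two mixing distributions whose tail probabilities agree on $A_n$. Lemma 2.1 will show that they cannot be told apart at the other cut points either.

Write $\ell=\ell_{A_n}$. By Theorem 2.1 there is a real measure $\mu$ that annihilates $A_n$ and satisfies

$$\|\mu\|_Q\le1,\qquad\int_0^\infty|F_\mu|\,dt\ge c\,\varepsilon(A_n). \tag{5.1}$$

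Define $\delta\in(0,\frac12)$ by $2e^5C_0^2\delta^2=\frac13$, and put $H(t)=e^tF_\mu(t/\delta)$ for $t\ge0$. From $|F_\mu|\le e^{-Q}$ and $Q(t/\delta)\ge2Q(t)$ we get $|H(t)|\le e^{-t-V(t)}$.

Let $\xi$ be the signed measure on $[0,\infty)$ with total mass zero and $\xi((t,\infty))=H(t)$. It has mass $-H(0)$ at the origin. Elsewhere it equals $-H\,dt+e^td\tilde\mu$, where $\tilde\mu$ is the image of $\mu$ under $t\mapsto\delta t$. Consequently $\int e^Vd|\xi|\le3$.

Let $\Pi$ be the sum over $a\ge1$ of point masses of size $(2e)^{-a}$ at $b(a)$. As $V(b(a))\le a$, we have $\int e^Vd\Pi\le1$. With $\kappa=\frac17\min(L-1,\frac12)$, the two positive measures

$$\kappa\,(|\xi|\pm\xi+\Pi)$$

have the same mass, which is at most $\frac12$. Complete them to probability distributions $G_+$ and $G_-$ by an atom at the origin. Then $G_\pm\in\mathcal G$, and (5.1) gives

$$d(G_+,G_-)\ge2\kappa\int_0^\infty e^{-t}|H(t)|\,dt\ge c\,\varepsilon(A_n). \tag{5.2}$$

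The component $\Pi$ and the atom at the origin ensure that $p_{G_\pm}(a)\ge\pi_a$, where

$$\pi_0=\kappa,\qquad\pi_a=\kappa\Big(\frac{b(a)}{2e^2a}\Big)^a,\quad a\ge1.$$

The sequence $\pi_a$ is nonincreasing. By (2.1) and (2.2),

$$\Phi(a):=S_{G_+}(a)-S_{G_-}(a)=2\kappa\,\delta^aM_\mu(a)/a!.$$

This vanishes for $a\in A_n$. For $a\notin A_n$, Lemma 2.1 gives $|\Phi(a)|\le2\kappa(eC_0\delta\,\ell(a)/a)^a$, while (1.5) fails. In both cases

$$\frac{nq(a)\Phi(a)^2}{\pi_a}\le4\kappa\,(2e^5C_0^2\delta^2)^a=4\kappa\,3^{-a}. \tag{5.3}$$

Given $\mathcal Y$, one observes the cell $[a,a')$ that contains $X$, where $a<a'$ are consecutive elements of $\mathcal Y\cup\{0,\infty\}$. The two probabilities of this cell differ by $\Phi(a)-\Phi(a')$, with $\Phi(0)=\Phi(\infty)=0$. Each is at least $\pi_a$, and $\pi_a\ge\pi_{a'}$ if $a'$ is finite. So the conditional chi-square divergence is at most $4\sum_{a\in\mathcal Y}\Phi(a)^2/\pi_a$.

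Averaging over $\mathcal Y$ and using (5.3), we see that the divergence for one observation is at most $8\kappa/n\le1/n$. For the sample it is at most $e-1$, so the total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. The triangle inequality for $d$ now shows that every estimator satisfies

$$E_{G_+}d(\hat G_n,G_+)+E_{G_-}d(\hat G_n,G_-)\ge\tfrac13\,d(G_+,G_-). \tag{5.4}$$

The argument also covers Section 4. One may condition on $Y$ instead of $\mathcal Y$, and $(Z,\Delta)$ is a function of $Y$ and the observed cell. Since $A_n$ is admissible, (5.2), (5.4) and Theorems 3.1 and 4.1 give our main result.

**Theorem 5.1.** *Under Assumption 1.1 there are positive constants $c$ and $C$, depending only on $V$, $L$ and $\theta$, with the following property. For every $n\ge1$ and every law of the independent set of cut points $\mathcal Y$, the minimax risk based on the observations (1.2) satisfies*

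$$c\,\varepsilon(A_n)\le R_n\le C\,\varepsilon(A_n).$$

*The same holds for the right censored observations of Section 4. In both cases the upper bound is attained by an estimator that does not depend on the censoring law.*

## 6. Grouped Data and Other Special Schemes

Write $\mathcal A=\{a:q(a)>0\}$. The recursion that defines $A_n$ can often be avoided.

**Corollary 6.1.** *Let $q$ be nonincreasing on $\mathcal A$. Let $K_n$ be the largest $a$ with $nq(a)\ge(ea/b(a))^a$, and put $K_n=0$ if there is none. Then*

$$R_n\asymp\varepsilon(\mathcal A\cap[1,K_n]). \tag{6.1}$$

*Proof.* By (1.5) and (2.5) we have $A_n\subset\mathcal A\cap[1,K_n]$, which gives the lower bound. Put $K=K_n/5$ and $A=\mathcal A\cap[1,K]$. For $a\in A$, (2.5) gives $\ell_A(a)\ge b(a)(a/K)^2$. Moreover

$$a\log\frac{ea}{b(a)}+4a\log\frac Ka\le5K\log\frac{eK_n}{b(K_n)}\le\log(nq(K_n))\le\log(nq(a)).$$

Hence $A$ is admissible. Finally $\varepsilon(A)\le25e^2\varepsilon(\mathcal A\cap[1,K_n])$ by (2.5). □

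Under right censoring with $K_n\ge1$, the set in (6.1) is $A=\{1,\dots,K_n\}$, and $\rho_A(r)\asymp(r\wedge K_n)^2/K_n^2$ for $r\ge1$. For $y\le K_n$ we have $\ell_A(y)\asymp b(K_n)\rho_A(y)$. Here the upper bound comes from the range $r\ge K_n$ in (1.3), and the lower bound from (2.3). Therefore

$$R_n\asymp\sqrt{b(K_n)}\,/K_n. \tag{6.2}$$

Next we turn to grouping. Let $\beta=1$ stand for $V\equiv0$, let $1<\beta<\infty$ stand for $V(\lambda)=\lambda^\beta$, and let $\beta=\infty$ stand for support in $[0,D]$.

**Corollary 6.2.** *Let $\mathcal Y=\mathcal A$ be a fixed set with $\sum_{a\in\mathcal A,\,a\le r}1/a=m^{-1}\log r+O(1)$ for some real $m\ge1$, as is the case for cells of width $m$. Then $K_n\asymp\log n$ if $\beta=1$ and $K_n\asymp\log n/\log\log n$ if $\beta>1$. As $n\to\infty$, with constants that may also depend on $\mathcal A$,*

$$R_n\asymp\begin{cases}K_n^{-(2-m/\beta)/(m\vee2)},&m<2\beta,\\ (\log\log n)^{-1/\beta},&m=2\beta,\\ 1,&m>2\beta.\end{cases}$$

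*Proof.* Consecutive elements of $\mathcal A$ have bounded ratios and $b(a)\asymp a^{1/\beta}$. This gives the order of $K=K_n$.

Put $A=\mathcal A\cap[1,K]$. The measure $r^{-2}dr$ on $[y,\infty)$ has mass at most 1, so its $L^1$ norm is dominated by its $L^\beta$ norm. Hence $1/\ell_A(y)$ is of the order of the $L^\beta$ norm of $\rho_A(r)/\rho_A(y)$. For $1\le y\le K$ this ratio is of order $((r\wedge K)/y)^{2/m}$. Integration gives

$$\ell_A(y)\asymp y^{2/m}K^{1/\beta-2/m}\quad(m<2\beta),\qquad\ell_A(y)\asymp\Big(\frac y{\log(eK/y)}\Big)^{1/\beta}\quad(m=2\beta),$$

and $\ell_A(1)\asymp1$ for $m>2\beta$. The range $y>K$ contributes at most $1/K$ to (1.4). If $m<2$, the supremum in (1.4) is attained up to constants at $y=K^{1-m/(2\beta)}$. If $m\ge2$, it is attained up to constants at $y=1$. □

The failure for $m=3$ and $\beta=1$ can be seen in an example of Stieltjes type. By (2.1), the survival functions $e^{-\lambda}$ and $e^{-\lambda}(1+\frac14\sin(2\sqrt3\lambda))$ give the same law of $\lfloor X/3\rfloor$, because $(2-2\sqrt3\,i)^3$ is real.

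## Appendix A. Blaschke Products

In the appendices we drop the subscript $A$, and all constants are absolute. From (1.3),

$$\rho(r)\le\rho(r')\le e^2(r'/r)^2\rho(r),\qquad0<r\le r'. \tag{A.1}$$

Put

$$B(z)=\prod_{a\in A}\frac{a-z}{a+z},\qquad J(r)=\sum_{a\in A}\frac{2a}{a^2+r^2}.$$

The following estimate is essentially due to Fuchs [2]. We include a proof to show that it is uniform in $A$.

**Lemma A.1.** *We have $|J(r)+\log\rho(r)|\le3$ and $|B(z)|\le(e^3\rho(|z|))^x$. If $\operatorname{dist}(z,A)\ge\frac12$, then also $|B(z)|\ge(e^{-38}\rho(|z|))^x$.*

*Proof.* The terms of $J(r)$ with $a\le r$ add up to at most 1. A term with $a>r$ falls short of $2/a$ by at most $2r^2/a^3$, and $\sum_{a>r}r^2/a^3\le\frac32$. This proves the first claim.

With $r=|z|$ and $w_a=2ax/(a^2+r^2)$ we have

$$-\log|B(z)|=\sum_{a\in A}\operatorname{artanh}w_a\ge xJ(r),$$

which proves the second.

If $w_a\le\frac45$, then $\operatorname{artanh}w_a\le w_a+w_a^3$, and

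$$\sum_aw_a^3\le8x\Big(\sum_{a\le r}\frac{a^3}{r^4}+\sum_{a>r}\frac{r^2}{a^3}\Big)\le20x.$$

If $w_a>\frac45$, then $x>\frac45r$ and $a<2r$, so $|a+z|\le3r$. Suppose there are $k\ge1$ such terms. The $j$th smallest of their distances $|a-z|$ is at least $\frac12\vee\frac{j-1}2\ge\frac j4$. Together they contribute at most $\log((12r)^k/k!)\le12r\le15x$. Hence $-\log|B(z)|\le x(J(r)+35)$. □

## Appendix B. Proof of Lemma 2.1

We may assume $M_\mu\not\equiv0$. The quotient $\Theta=M_\mu/B$ is analytic for $x>0$, continuous for $x\ge0$, and bounded by 1 on the imaginary axis. By (2.4) and Lemma A.1,

$$|\Theta(z)|\le\Big(\frac{e^{38}b(x)}{\rho(|z|)}\Big)^x\qquad\text{if }x>0\text{ and }\operatorname{dist}(z,A)\ge\tfrac12. \tag{B.1}$$

Consider the positive nondecreasing function

$$\sigma(r)=\sup\{|\Theta(z)|^{1/x}:x>0,\ |z|\le r\}.$$

Let $r\ge1$, and take a half-disc whose radius lies in $[r,2r]$ and is an odd multiple of $\frac12$. On its arc (B.1) gives $|\Theta(z)|\le\alpha^x$ with $\alpha=2e^{38}b(r)/\rho(r)$. The maximum principle for $\Theta(z)\alpha^{-z}$ yields $\sigma(r)\le\alpha$.

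We show that $\sigma$ decreases by a definite amount from $r$ to $r/4$. Put

$$C_*=4e^{41},\qquad s=\sigma(r)\rho(r)/C_*,\qquad x_0=Q(s).$$

Then $s\le b(r)/4$, so $0<x_0\le r/4$ and $b(x_0)=s$. On the segment $I=\{x_0+i\eta:r/2\le\eta\le3r/4\}$, the relations (B.1) and (A.1) give $|\Theta|\le(\sigma(r)/e)^{x_0}$. Hence the superharmonic function

$$v(z)=x\log\sigma(r)-\log|\Theta(z)|$$

is nonnegative on the half-disc of radius $r$ and is at least $x_0$ on $I$.

Let $\Omega$ be this open half-disc with the two horizontal slits $[0,r/4]+ir/2$ and $[0,r/4]+3ir/4$ removed. Let $\omega$ be the harmonic measure in $\Omega$ of the boundary segment $[ir/2,3ir/4]$. Remove from $\Omega$ the closed rectangle between this segment and $I$. On the boundary of the remaining domain we have $\omega\le1$ on $I$ and $\omega=0$ elsewhere, apart from finitely many points. By the minimum principle $v\ge x_0\omega$ in that domain, and in particular for $|z|\le r/4$.

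The domain $\Omega$ is a dilate of a fixed domain, which does not depend on $x_0$. In the half-disc of radius $r/2$ the function $\omega$ is positive and harmonic, and it vanishes on the diameter. By Hopf's lemma there is an absolute $c_*\in(0,1]$ with $\omega(z)\ge c_*x/r$ for $|z|\le r/4$. We conclude that

$$\log\frac{\sigma(r)}{\sigma(r/4)}\ge\frac{c_*}r\,Q\Big(\frac{\sigma(r)\rho(r)}{C_*}\Big),\qquad r\ge1. \tag{B.2}$$

Now put $r_j=4^jy$ and $\sigma_j=\sigma(r_j)$. For $j\ge1$, (2.3) and (B.2) give

$$\frac{c_*}{r_j}Q\Big(\frac{\sigma_0\rho(r_j)}{C_*}\Big)\le\frac{\sigma_0}{\sigma_j}\log\frac{\sigma_j}{\sigma_{j-1}}\le\frac{\sigma_0}{\sigma_{j-1}}-\frac{\sigma_0}{\sigma_j}.$$

The right-hand sides add up to at most 1. Since $\int_{r_{j-1}}^{r_j}r^{-2}dr=3/r_j$ and $\rho$ is nondecreasing,

$$\int_y^\infty Q\Big(\frac{\sigma_0\rho(r)}{C_*}\Big)\frac{dr}{r^2}\le\frac3{c_*}.$$

By (2.3) and (1.3) this implies $\sigma(y)\rho(y)\le3C_*\ell(y)/c_*$. For $|z|\le y$ we obtain

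$$|M_\mu(z)|=|B(z)\Theta(z)|\le\big(e^3\rho(y)\sigma(y)\big)^x\le(C_0\ell(y))^x.\qquad\square$$

## Appendix C. Proof of Lemma 2.2

The function $\varphi(r)=Q(\tau\rho(r)/\rho(y))$, $r\ge y$, is a nondecreasing right-continuous step function with finitely many values. It satisfies $\int_y^\infty\varphi(r)r^{-2}dr\le1$, so it is bounded. For each positive integer $j\le\max\varphi$, let $r_j$ be the smallest $r\ge y$ with $\varphi(r)\ge j$. Then

$$\sum_j\frac1{r_j}=\int_y^\infty\lfloor\varphi(r)\rfloor\frac{dr}{r^2}\le1.$$

With $\delta=e^{-7}/16$ define

$$\Xi(w)=(1+w)^{-2}\prod_j\Big(1+\frac w{r_j}\Big)^{-1},\qquad M(z)=B(z)\Big(\frac{\delta\tau}{\rho(y)}\Big)^z\,\Xi(z-iy).$$

For $\operatorname{Re}w\ge0$ we have $|\Xi(w)|\ge e^{-3|w|}$ and $|\Xi'(w)/\Xi(w)|\le3$. So $M$ vanishes on $A$, and by Lemma A.1 it satisfies the required lower bound. It remains to represent $M$ as $M_\nu$.

Given $z$ with $x>0$, put $r=y\vee(|z-iy|/e)$ and $s=\tau\rho(r)/\rho(y)$. If $r>y$, then $\lfloor Q(s)\rfloor$ of the factors $1+(z-iy)/r_j$ have modulus at least $e$. If $r=y$, then $s=\tau$. In both cases

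$$|\Xi(z-iy)|\le e^{1+Q(\tau)-Q(s)}\,|1+z-iy|^{-2}.$$

Also $|z|\le4r$, so $\rho(|z|)\le16e^2\rho(r)$ by (A.1). Lemma A.1 and (2.4) now give

$$|M(z)|\le e^{1+Q(\tau)}\,\frac{(b(x)/e^2)^x}{|1+z-iy|^2}. \tag{C.1}$$

By Cauchy's theorem the function

$$f(t)=\frac1{2\pi}\int_{-\infty}^\infty M(x+i\eta)\,t^{-x-i\eta}\,d\eta$$

does not depend on $x\ge0$. By (C.1), $|f(t)|\le e^{1+Q(\tau)}(b(x)/(e^2t))^x$ for all $x>0$. Put $d\nu=f(t)\,dt/t$.

If $Q(t)=\infty$, then $b(x)\le t$ for all $x$, so $f(t)=0$. Otherwise the choice $x=Q(t)$ gives $|f(t)|\le e^{1+Q(\tau)-2Q(t)}$. By (2.4),

$$\int_{t>b(1)}e^Qd|\nu|\le e^{1+Q(\tau)}\int_{b(1)}^\infty e^{-t/b(1)}\frac{dt}t\le e^{1+Q(\tau)}.$$

For $t\le b(1)$ we have $e^{Q}\le e$, so it suffices to bound the total variation of $\nu$. Put $\phi(\eta)=M(i\eta)(\delta\tau)^{-i\eta}$. Then $|\phi(\eta)|\le(1+(\eta-y)^2)^{-1}$. The logarithmic derivative of $\eta\mapsto B(i\eta)$ is $-iJ(|\eta|)$, so Lemma A.1 yields

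$$\Big|\frac{\phi'(\eta)}{\phi(\eta)}\Big|\le\big|J(|\eta|)+\log\rho(y)\big|+3\le6+\Big|\log\frac{\rho(y)}{\rho(|\eta|)}\Big|\le8+2|\eta-y|.$$

Thus $\phi$ and $\phi'$ are bounded in $L^2(\mathbb R)$ by an absolute constant. The function $u\mapsto2\pi f(\delta\tau e^u)$ is the Fourier transform of $\phi$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\int d|\nu|=\int_{-\infty}^\infty|f(\delta\tau e^u)|\,du\le C\big(\|\phi\|_2+\|\phi'\|_2\big)\le C.$$

Hence $\|\nu\|_Q\le C_0e^{Q(\tau)}$. Finally $M_\nu=M$, by Fourier inversion on each vertical line. □

## References

1. G. Freud, A. Giroux, Q. I. Rahman, Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canad. J. Math.* **30** (1978), 358–372.
2. W. H. J. Fuchs, On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* **42** (1946), 91–105.
3. R. D. Gill, Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** (1983), 49–58.
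4. Y. Han, J. Jiao, T. Weissman, Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In: *Proceedings of the 31st Conference on Learning Theory*, 2018. arXiv:1802.08405.
5. N. W. Hengartner, Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** (1997), 917–928.
6. Á. P. Horváth, Müntz-type theorems on the half-line with weights. arXiv:1009.5777, 2010.
7. A. E. Ingham, A note on Fourier transforms. *J. London Math. Soc.* **9** (1934), 29–32.
8. C. A. J. Klaassen, R. M. Mnatsakanov, Optimal rate estimation of the mixing distribution in Poisson mixture models via Laplace inversion. *Trans. A. Razmadze Math. Inst.* **174** (2020), no. 2, 175–188.
9. D. S. Lubinsky, A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* **3** (2007), 1–105.
10. P. Malliavin, Sur quelques procédés d'extrapolation. *Acta Math.* **93** (1955), 179–255.
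11. Z. Miao, W. Kong, R. K. Vinayak, W. Sun, F. Han, Fisher-Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022, 2021.
12. D. J. Newman, A general Müntz–Jackson theorem. *Amer. J. Math.* **96** (1974), 340–345.
13. D. J. Newman, Simple analytic proof of the prime number theorem. *Amer. Math. Monthly* **87** (1980), 693–696.
14. H. Robbins, An empirical Bayes approach to statistics. In: *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. I, pp. 157–163. University of California Press, 1956.
15. F. Roueff, T. Rydén, Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** (2005), 2066–2108.
16. C.-H. Zhang, On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** (1995), 929–945.
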